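# Maximal Size of the Distributional Determinantal Point Process: A Transition at Polylogarithmic Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many atoms the distributional determinantal point process (dDPP) with sliced Wasserstein kernel can select from $Q$ candidate distributions. The candidates are supported in a fixed ball of $\mathbb R^d$, $d\ge2$, and the bandwidth is fixed. For empirical distributions of $m\ge2$ points, the largest expected number of atoms is $Q^{(d-\theta)/(d+2)+o(1)}$, uniformly in $m$, where $\theta=\min\{1,\log\log Q/\log m\}$. The exponent thus moves from $(d-1)/(d+2)$ to $d/(d+2)$ as $m$ runs through the powers of $\log Q$. For arbitrary distributions on the ball and $d\ge3$, we also find the second-order term: the maximum is $Q^{d/(d+2)}\exp\{\Theta((\log Q)^{2/(d+4)})\}$. The lower bounds come from explicit examples. As consequences, we obtain the exact Schatten threshold of the L-ensemble operator on these classes and the leading asymptotics of the best attainable repulsion score.

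## 1 Introduction

We quantify the repulsion of the dDPP of Nguyen, Ni, Juarez-Colunga and Müller (2026). Given $Q$ candidate distributions, this process selects a random subset and discourages pairs that are close in sliced Wasserstein (SW) distance. We ask how large the subset can be on average, and how the answer depends on the number $m$ of points in each candidate.

Determinantal priors are used in mixture models to remove redundant components (Xu et al., 2016; Beraha et al., 2025). For a Gaussian kernel on a Euclidean ball the effect is strong: the expected number of selected points is $O((\log Q)^{d+1})$ for every candidate set (Srinivas et al., 2010). This expectation is the effective dimension of the kernel matrix. Janz et al. (2026) give sharp worst-case rates for it under Euclidean Gaussian and Matérn kernels.

The dDPP uses the Gaussian SW kernel (Kolouri et al., 2016; Meunier et al., 2022). Nguyen et al. (2026) prove that its integral operator is trace class, and they analyze plug-in kernels for $Q$ empirical distributions of $m$ points in a ball. The trace-class property gives only the trivial bound $Q$ on the expected size. Spectra of Gaussian kernels in high or infinite dimension are known under Gaussian measures, where they factorize over coordinates (Fasshauer et al., 2010; Shi et al., 2026). Projected quantile functions have no such product structure, and we know of no published sharp bound for the SW kernel jointly in $Q$ and $m$.

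Our main result gives the exponent for every $m\ge2$. Up to $m=\log Q$, it is the same as for two-point distributions. At $m=(\log Q)^A$ with $A>1$, it equals $(d-1/A)/(d+2)$. The transition comes this early because the Gaussian kernel contains products of many features of one distribution. We show that products of nearly $m$ features, read in disjoint sets of directions, can be almost as rich as products of independent features. A second construction gives the correction to the exponent for unrestricted distributions when $d\ge3$.

Section 2 recalls the definitions. Section 3 states the results, and Section 4 presents the extremal examples. Section 5 discusses limitations. All proofs are in the Supplementary Materials.

Throughout, $d\ge2$, $\gamma>0$ and $R>0$ are fixed. Positive constants $c,C$ may depend on them and may change from line to line. We write $\mathcal P_\infty$ for the probability measures on $\bar B(0,R)\subset\mathbb R^d$, and $\mathcal P_m$ for those of the form $m^{-1}\sum_{i=1}^m\delta_{x_i}$. Points are written $x=(x_1,z)\in\mathbb R\times\mathbb R^{d-1}$, and $U=[0,1]^{d-1}$.

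## 2 Sliced Wasserstein Kernel and the dDPP

Let $q_\mu(v,\cdot)$ be the quantile function of $v^\top x$ under $x\sim\mu$. Let $\mathbb H=\mathbb L_2(\mathbb S^{d-1}\times(0,1))$, with the uniform probability measure. The SW distance and kernel are
$$
\mathrm{SW}_2(\mu,\nu)=\|q_\mu-q_\nu\|_{\mathbb H},\qquad L(\mu,\nu)=\exp\{-\gamma\,\mathrm{SW}_2^2(\mu,\nu)\}.
$$

For candidates $\nu_1,\dots,\nu_Q$, put $\mathbf L=(L(\nu_i,\nu_j))_{i,j}$. The finite dDPP selects $S\subset\{1,\dots,Q\}$ with probability $\det\mathbf L_S/\det(I+\mathbf L)$. Its correlation kernel is $\mathbf K=\mathbf L(I+\mathbf L)^{-1}$, as in Theorem 2 of Nguyen et al. (2026), and its expected size is $\operatorname{tr}\mathbf K$. We study
$$
M(Q,m)=\sup_{\nu_1,\dots,\nu_Q\in\mathcal P_m}\operatorname{tr}\mathbf K .
$$
By continuity, it does not matter whether repeated candidates or repeated support points are allowed.

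For a base probability measure $P_0$ on $\mathcal P_m$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the integral operator $T_L$ of $L$ on $\mathbb L_2(P_0)$. They sum to one. The dDPP $\Phi$ with base measure $P_0$ has Jánossy densities $\det(L(\nu_i,\nu_j))/\det(I+T_L)$. With base measure $QP_0$, its expected size becomes
$$
\mathcal N(Q)=\sum_j\frac{Q\lambda_j}{1+Q\lambda_j}.
$$
When $P_0$ is uniform on $Q$ candidates, $\mathcal N(Q)=\operatorname{tr}\mathbf K$.

## 3 Size of the Distributional Determinantal Point Process

### 3.1 Empirical Distributions

**Theorem 1 (Transition in the sample size).** *Let $d\ge2$ and $\theta=\min\{1,\log\log Q/\log m\}$, with $\theta=0$ if $m=\infty$. Then*
$$
\lim_{Q\to\infty}\ \sup_{2\le m\le\infty}\left|\frac{\log M(Q,m)}{\log Q}-\frac{d-\theta}{d+2}\right|=0 .
$$

Section A.2 contains the proof. For $m=1$ the kernel is a Euclidean Gaussian kernel, so the size is polylogarithmic. A second support point already allows polynomial size. The exponent then stays constant until $m$ reaches $\log Q$. It attains its unrestricted value exactly when $m$ outgrows every power of $\log Q$.

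### 3.2 General Distributions

For $m=\infty$, the factor $Q^{o(1)}$ in Theorem 1 exceeds every power of $\log Q$.

**Theorem 2 (Second-order term).** *Let $d\ge3$. For all large $Q$,*
$$
c(\log Q)^{2/(d+4)}\le\log\frac{M(Q,\infty)}{Q^{d/(d+2)}}\le C(\log Q)^{2/(d+4)} .
$$
*For $d=2$, the lower bound holds as stated, and the upper bound holds with $(\log Q)^{2/3}$ in place of $(\log Q)^{1/3}$.*

Section A.3 contains the proof. Since
$$
\operatorname{tr}\mathbf K\le\log\det(I+\mathbf L)\le\{1+\log(1+Q)\}\operatorname{tr}\mathbf K,
$$
both theorems also hold for the largest log normalizing constant. This is twice the maximal information gain of the SW kernel at unit noise.

### 3.3 Spectrum and Repulsion

**Corollary 1.** *Fix $d\ge2$ and $2\le m\le\infty$. Put $p_m=(d-1)/(d+2)$ for finite $m$, and $p_\infty=d/(d+2)$.*

*(i) For $p>0$, the sum $\sum_j\lambda_j^p$ is finite for every $P_0$ on $\mathcal P_m$ if and only if $p>p_m$.*

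*(ii) As $k\to\infty$, with $P_0$ ranging over probability measures on $\mathcal P_m$,*
$$
\sup_{\nu_1,\dots,\nu_k\in\mathcal P_m}\log\det(L(\nu_i,\nu_j))=-\Big(\frac1{p_m}-1+o(1)\Big)k\log k,
\qquad
\sup_{P_0}\Pr(|\Phi|=k)=k^{-(1/p_m+o(1))k}.
$$

Section A.6 contains the proof. The trace-class statement behind Theorem 1 of Nguyen et al. (2026) is the case $p=1$, and part (i) shows exactly how far it extends on a ball. The log determinant in part (ii) is the repulsion score that they use to compare clusterings.

## 4 Examples

Dilating all distributions has the same effect as changing $\gamma$. We may therefore take $R=2d$ in this section.

### 4.1 A Grid with Random Points

Fix $\eta\in(0,1/2)$ and an integer $a$ with $\eta^2(a-1)/2\ge d+5$. Form a cloud of $m_0=n+a(4n+1)$ points, consisting of:

- each grid point $(i/(4n),0)$, $0\le i\le4n$, repeated $a$ times;
- $n$ independent uniform points in $[-d,2]\times U$.

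For finite $m\ge m_0$, repeat the whole cloud $\lfloor m/m_0\rfloor$ times and put the remaining points at $(d+2,0)$. For $m=\infty$, use the cloud itself. Let $P_0$ be the law of the resulting empirical distribution.

**Proposition 1.** *There are $c>0$ and $n_0$, depending also on $\eta$ and $a$, such that for $n\ge n_0$, $m\ge m_0$, integers $1\le r\le n^{1-2\eta}$ and $Q\ge n^{(d+2)r}$,*
$$
\mathcal N(Q)\ge\big(c\,n^{d-2(d+1)\eta}/r\big)^r .
$$

The proof is in Section A.4. The repeated grid points make every projected quantile function rough at scale $1/n$. The random points decorrelate this roughness across directions.

### 4.2 Oscillating Segments

Fix integers $r\ge2$, $B\ge r$ and $S\ge4rB$. Put $h=1/(100dr)$ and $w=4dh$.

Let $\Xi$ be the family of integer tuples $k_1<\dots<k_r$ obtained as follows. Choose integers $B<i_1<\dots<i_{r-1}\le2B$, set $i_r=S-\sum_{l<r}i_l>2B$, and choose $k_l\in[2^{i_l},2^{i_l+1})$. Then
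$$
|\Xi|=\binom B{r-1}2^S,\qquad k_1\ge r,\qquad 2^S\le\prod_lk_l\le2^{S+r}.\tag{1}
$$

A parameter consists of $k\in\Xi$ and, for each $l\le r$,
$$
n_l\in\{1,\dots,k_l\}^{d-1},\qquad n_l'\in\{0,\dots,r-1\}^{d-1},\qquad a_l\in\{0,h,\dots,1-h\}.
$$
Set $\xi_l=2\pi k_l/h$ and $z_l=(n_l+hn_l')/k_l$. The function
$$
H_l(\tau)=\frac\tau2+\frac{\sin(\xi_l\tau)}{4\xi_l}
$$
maps $[0,2w]$ onto $[0,w]$ with slope in $[1/4,3/4]$. Hence $H_l^{-1}(u)-u$ is the distribution function of a measure of mass $w$ on $[0,w]$.

Place this measure on the segment $\{(a_l+u,z_l):0\le u\le w\}$. Add length measure on $[0,2d]\times\{0\}$, and divide by the total mass $T_0=2d+1/25$. Let $P_0$ be the law of this distribution when the parameter is uniform over all its values.

**Proposition 2.** *Put $W=r^{3r/2}2^S$. There is $c_0=c_0(d,\gamma)>0$ such that, for every $Q$,*
$$
\mathcal N(Q)\ge c_0^r\min\left\{\binom B{r-1}r^{-dr/2}W^d,\ QW^{-2}\right\}.
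$$

The proof is in Section A.5. Each segment produces a plane wave in part of the quantile function. The projections of different segments cross as the direction varies, and a monotonicity argument keeps different arrangements distinguishable.

## 5 Conclusion

On a ball in dimension $d\ge2$, the dDPP removes all but a polynomially small fraction of its candidates on average. It can nevertheless keep polynomially many, and the exponent changes when the candidates have only polylogarithmically many points.

These are worst-case asymptotic statements about the prior, for fixed $d,\gamma,R$ and the exact SW distance. They do not describe the posterior number of occupied clusters. The exact second-order term for $d=2$ remains open.

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

**Coordinates.** For $y\in U$, put $g_\mu(y,t)=q_\mu((1,y),t)$. This function is bounded by $C$ and nondecreasing in $t$. It is $R$-Lipschitz in $y$, because every projected point is.

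Up to null sets, the sphere splits into $d2^d$ images of $\{(1,y)/|(1,y)|:y\in U\}$ under signed permutations. So $\mathbb H$ is isometric to a sum of $d2^d$ copies of $\mathbb L_2(U\times(0,1))$. The first component of $q_\mu$ is $\rho g_\mu$, where $\rho(y)=c_d(1+|y|^2)^{-(d+2)/4}$. The other components have the same form for isometric images of $\mu$.

We use repeatedly that, for a feature map $\phi$, the operator $\mathbb E[\phi\otimes\phi]$ has the same nonzero eigenvalues as the integral operator of $\langle\phi(\mu),\phi(\nu)\rangle$. The first lemma is a version of the bound of Opper and Vivarelli (1999).

**Lemma 1.** *With suprema over $P_0$ on $\mathcal P_m$, we have $\frac12\sup\mathcal N(Q)\le M(Q,m)\le\sup\mathcal N(Q)$.*

*Proof.* For the upper bound, take $P_0$ uniform on the candidates. For the lower bound, draw the candidates independently from $P_0$. Let $\phi_i$ be their unit feature vectors and $\Sigma=\mathbb E[\phi_1\otimes\phi_1]$. By the Sherman–Morrison formula, $\mathbf K_{11}=u/(1+u)$, where
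$$
u=\Big\langle\phi_1,\big(I+\textstyle\sum_{i\ge2}\phi_i\otimes\phi_i\big)^{-1}\phi_1\Big\rangle\le1 .
$$
Operator convexity of the inverse gives $\mathbb Eu\ge\operatorname{tr}\Sigma(I+Q\Sigma)^{-1}$. Hence $\mathbb E\operatorname{tr}\mathbf K\ge\mathcal N(Q)/2$. ∎

The next lemma uses the weighted Hölder argument of Bachmayr et al. (2017).

**Lemma 2.** *Let $(e_j)$ be an orthonormal system whose closed span contains $q_\mu$ for all $\mu\in\mathcal P_m$. Let $w_j\ge1$ and $1/4\le p<1$. For every $P_0$ on $\mathcal P_m$,*
$$
\log\frac{\mathcal N(Q)}{Q^p}\le\log\sum_j\lambda_j^p\le16\gamma\sup_{\mu\in\mathcal P_m}\sum_jw_j\langle q_\mu,e_j\rangle^2+\sum_jw_j^{-p/(1-p)} .
$$

*Proof.* The first inequality follows from $x/(1+x)\le x^p$. Put $x_j=\langle q_\mu,e_j\rangle$. The kernel $L$ has features
$$
\phi_\alpha=e^{-\gamma|x|^2}(2\gamma)^{|\alpha|/2}x^\alpha/\sqrt{\alpha!},
$$
indexed by finitely supported multi-indices. The numbers $\mathbb E\phi_\alpha^2$ form the diagonal of $\Sigma$, so concavity gives $\sum_j\lambda_j^p\le\sum_\alpha(\mathbb E\phi_\alpha^2)^p$.

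Put $u=(1-p)/p\le3$ and $\zeta_j=\frac12w_j^{-1/u}$. By Hölder's inequality, the last sum is at most
$$
\Big(\sum_\alpha\zeta^{-u\alpha}\mathbb E\phi_\alpha^2\Big)^p\Big(\sum_\alpha\zeta^\alpha\Big)^{1-p}
\le\Big(\mathbb E\,e^{2\gamma\sum_j\zeta_j^{-u}x_j^2}\Big)^p\prod_j(1-\zeta_j)^{-1}.
$$
Finally, $\zeta_j^{-u}\le8w_j$ and $-\log(1-\zeta_j)\le2\zeta_j$. ∎

**Lemma 3.** *Let $A_i$ be linear maps from $\mathbb H$ to Hilbert spaces with $\sum_i\|A_if\|^2\le\kappa\|f\|^2$. Let $\Xi$ be a finite family of $r$-element index sets, and put*
$$
X(\mu)=\bigoplus_{\mathbf i\in\Xi}\ \bigotimes_{i\in\mathbf i}A_iq_\mu .
$$
*If $\sigma_1\ge\sigma_2\ge\cdots$ are the eigenvalues of $\mathbb E[X\otimes X]$, then $\lambda_j\ge e^{-2\gamma R^2}(2\gamma/\kappa)^r\sigma_j$.*

*Proof.* The kernels $k_i=\langle A_iq_\mu,A_iq_\nu\rangle$ and $\langle q_\mu,q_\nu\rangle-\kappa^{-1}\sum_ik_i$ are positive semidefinite. Expanding the exponential and applying the Schur product theorem shows that
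$$
e^{2\gamma\langle q_\mu,q_\nu\rangle}-(2\gamma/\kappa)^r\sum_{\mathbf i\in\Xi}\prod_{i\in\mathbf i}k_i
$$
is positive semidefinite too. The first term is the kernel of $VT_LV$, where $V$ is multiplication by $e^{\gamma\|q_\mu\|^2}\le e^{\gamma R^2}$. The min–max principle completes the proof. ∎

### A.2 Proof of Theorem 1

It suffices to consider sequences $(Q,m)$ with $Q\to\infty$ and $\theta\to\theta_0\in[0,1]$.

**Approximation of quantile functions.** Put $s_i=(i+1)\min\{1,m2^{-i}\}$ for $i\ge0$. We construct subspaces $E_i\subset\mathbb H$ with
$$
\dim E_i\le Cs_i2^{di},\qquad\sup_{\mu\in\mathcal P_m}\operatorname{dist}(q_\mu,E_i)^2\le Cs_i4^{-i}.\tag{2}
$$
By Section A.1, it is enough to approximate $g=g_\mu$.

First suppose $2^i\le m$. Let $g_0,g_1,\dots$ be the dyadic martingale differences of $g$ in $y$, where $g_0$ is the mean over $U$. Then $|g_l|\le C2^{-l}$, and $g_l(y,\cdot)$ has total variation at most $C$.

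For $l\le i$, replace $g_l$ by its averages over $2^{2i-l}$ equal intervals in $t$. The squared error is at most the interval length times the sum of squared oscillations, hence at most $C2^{l-2i}2^{-l}=C4^{-i}$. These errors are orthogonal for different $l$. The terms with $l>i$ have total squared norm at most $C4^{-i}$. The approximants lie in a fixed space of dimension at most
$$
\sum_{l\le i}2^{l(d-1)+2i-l}\le(i+1)2^{di}.
$$

Now suppose $2^i>m$. Then $g(y,t)$ is the $\lceil mt\rceil$-th smallest of $m$ affine functions of $y$. Along a coordinate line, the $m$ order statistics have at most $m^2$ kinks in total. Indeed, where $s$ graphs meet and are not all identical, at most $s$ order statistics have a kink and at least $s-1\ge s/2$ pairs of graphs cross. Each pair crosses at most once.

Let $\Pi_l$ be the orthogonal projection onto functions that are affine in $y_l$ on each dyadic interval of length $2^{-i}$. Each kink contributes at most $C8^{-i}/m$ to the squared error, so $\|g-\Pi_lg\|^2\le Cm8^{-i}$. The projections commute, and therefore
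$$
\|g-\Pi_1\cdots\Pi_{d-1}g\|^2\le Cm8^{-i}.
$$
These approximants lie in a fixed space of dimension $m2^{(i+1)(d-1)}$. This proves (2).

**Upper bound.** Let $V_i=E_0+\dots+E_i$ and $V_{-1}=\{0\}$. The space $V_i\ominus V_{i-1}$ has dimension at most $Cs_i2^{di}$, and the component of $q_\mu$ in it has squared norm at most $Cs_i4^{-i}$.

Take $p=(d-\beta)/(d+2)$ with $-1\le\beta<1$. Give each vector in an orthonormal basis of $V_i\ominus V_{i-1}$ the weight $2^{(d+2)(1-p)i}$. Lemma 2 yields
$$
\log\frac{\mathcal N(Q)}{Q^p}\le\log\sum_j\lambda_j^p\le C\sum_{i\ge0}(i+1)2^{\beta i}\min\{1,m2^{-i}\},\tag{3}
$$
with $C$ independent of $\beta$, $m$ and $P_0$. The right side is at most $C/\beta^2$ for $\beta<0$, and at most $C_\beta m^\beta\log m$ for $0<\beta<1$.

If $\theta_0=0$, take $\beta<0$. Otherwise take $0<\beta<\theta_0$, in which case $m^\theta\le\log Q$ gives $m^\beta\log m=o(\log Q)$. Letting $\beta\uparrow\theta_0$ and using Lemma 1 proves the upper bound.

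**Lower bound for $\theta_0=1$.** By dilation, take $R=1$. Put $\lfloor m/2\rfloor$ points at a uniform $x\in\mathbb S^{d-1}$ and the rest at the origin. Then $q_\mu(v,t)=\min\{v^\top x,0\}$ for $t<1/3$.

Apply Lemma 3 with $r=1$ and the restriction to $t<1/3$. The resulting kernel is $\frac13\mathbb E_v[(v^\top x)_+(v^\top x')_+]$. The spherical harmonics of even degree $k\ge2$ are eigenfunctions of this kernel with eigenvalue of order $k^{-d-2}$ (Bach, 2017, Appendices C and D). Their multiplicity is of order $k^{d-2}$. Thus, uniformly in finite $m\ge2$,
$$
\lambda_j\ge cj^{-(d+2)/(d-1)},\qquad\mathcal N(Q)\ge cQ^{(d-1)/(d+2)}.\tag{4}
$$

**Lower bound for $\theta_0<1$.** Take $\tau\in(\theta_0,1)$ and $0<\eta<(1-\tau)/2$. Put
$$
n=\lceil(\log Q)^{1/\tau}\rceil,\qquad r=\Big\lfloor\frac{\log Q}{(d+2)\log n}\Big\rfloor .
$$
Then $m/n\to\infty$, $r\le n^\tau$ and $r\log n\sim(\log Q)/(d+2)$. Proposition 1 gives
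$$
\mathcal N(Q)\ge Q^{(d-\tau-2(d+1)\eta)/(d+2)-o(1)}.
$$
Let $\eta\downarrow0$ and $\tau\downarrow\theta_0$. In both cases, Lemma 1 transfers the lower bound to $M(Q,m)$. ∎

### A.3 Proof of Theorem 2

**An ellipsoid containing all quantile functions.** Let $d\ge3$. We construct an orthonormal basis of $\mathbb H$ with
$$
\sup_{\mu\in\mathcal P_\infty}\sum_jj^{2/d}\langle q_\mu,e_j\rangle^2\le C.\tag{5}
$$
We use Lipschitz truncation, in the spirit of Acerbi and Fusco (1984). For $f=\rho g_\mu$ and $i\ge0$, put
$$
f_i(y,t)=\inf_{0<s<1}\{f(y,s)+2^i|t-s|\}.
$$
These functions are uniformly bounded, $C$-Lipschitz in $y$ and $2^i$-Lipschitz in $t$. They satisfy $f_i\le f_{i+1}\le f$.

If $f_i(y,t)<f(y,t)$, the Hardy–Littlewood maximal function of the measure $\partial_tf(y,\cdot)$ is at least $2^{i-1}$ at $t$. By the weak $(1,1)$ inequality, the set $\{f_i<f\}$ has measure at most $C2^{-i}$. The function $u_i=f_{i+1}-f_i$ and its gradient vanish almost everywhere outside this set. Hence
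$$
\|u_i\|^2+\|\nabla_yu_i\|^2\le C2^{-i},\qquad\|\partial_tu_i\|^2\le C2^i .
$$

Expand in the cosine basis of $[0,1]^d$. Let $k$ be one plus the largest frequency in $y$, and let $T$ be one plus the frequency in $t$. Then $\sum k^2\hat u_i^2\le C2^{-i}$ and $\sum T^2\hat u_i^2\le C2^i$. For $\omega=k^2+k^{6/5}T^{4/5}$, Hölder's inequality gives $\sum\omega\hat u_i^2\le C2^{-i/5}$. Since $f=f_0+\sum_iu_i$ in $\mathbb L_2$ and $f_0$ is $C$-Lipschitz, the triangle inequality gives $\sum\omega\hat f^2\le C$.

The number of basis functions with $\omega\le x$ is at most
$$
C\sum_{k\le\sqrt x}k^{d-2}x^{5/4}k^{-3/2}\le Cx^{d/2},
$$
where we used $d\ge3$. Ordering the bases of all $d2^d$ components by $\omega$ proves (5).

**Upper bound.** Put $\Lambda=(\log Q)^{2/(d+4)}$ and $\varepsilon=\Lambda/\log Q$. Apply Lemma 2 with $w_j=\Lambda j^{2/d}$ and $p=d/(d+2)+\varepsilon$. Since $p/(1-p)\ge(1+\varepsilon)d/2$,
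$$
\log\frac{\mathcal N(Q)}{Q^{d/(d+2)}}\le\varepsilon\log Q+C\Lambda+\frac{2\Lambda^{-d/2}}\varepsilon\le C\Lambda .
$$
For $d=2$, use (3) with $\beta=-(\log Q)^{-1/3}$ instead.

**Lower bound.** Let $d\ge2$, and take $c_0$ from Proposition 2. Fix $\Gamma\ge1$ with $c_0\Gamma^{2/(d+2)}\ge e$. For a small constant $\varepsilon_0>0$, put
$$
r=\lfloor\varepsilon_0(\log Q)^{2/(d+4)}\rfloor,\qquad B=\Big\lfloor\frac{\log Q}{4(d+2)r}\Big\rfloor .
$$
Let $S$ be the largest integer for which $W=r^{3r/2}2^S$ satisfies $\Gamma^rW^{d+2}\le Q$. Since $r\log r=o(\log Q)$, we have $S\sim(\log_2Q)/(d+2)$, so $S\ge4rB$ for large $Q$.

If $\varepsilon_0$ is small enough, then $B/r\ge2\Gamma r^{d/2}$ for large $Q$. Hence, eventually,
$$
\binom B{r-1}\ge(B/r)^{r-1}\ge\Gamma^rr^{dr/2}.
$$
Proposition 2 and the maximality of $S$ now give
$$
\mathcal N(Q)\ge c_0^r\Gamma^rW^d\ge2^{-d}\big(c_0\Gamma^{2/(d+2)}\big)^rQ^{d/(d+2)}\ge2^{-d}e^rQ^{d/(d+2)}.
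$$
Lemma 1 transfers both bounds to $M(Q,\infty)$. ∎

### A.4 Proof of Proposition 1

Constants in this proof may depend on $\eta$ and $a$.

**Roughness in every direction.** For $y\in U$, let $\chi_1(y)\le\dots\le\chi_{m_0}(y)$ be the projections $x_1+y^\top z$ of the cloud. Let $F(y,s)$ count those that are at most $s$. Put $b_i=(-1)^i\binom{a-1}i$ for $0\le i<a$, and $b_i=0$ otherwise. For $j\in J=\{n+1,\dots,4an\}$, define
$$
Y_j(y)=\sum_ib_i\{\chi_{j+i+1}(y)-\chi_{j+i}(y)\}=\int_0^1b_{F(y,s)-j}\,ds .\tag{6}
$$
The integral can be restricted to $[0,1]$ because $F\le n$ for $s<0$ and $F\ge a(4n+1)$ for $s\ge1$.

Among the $2n$ open gaps $(i/(4n),(i+1)/(4n))$ with $n\le i<3n$, at least $n$ contain no projected random point. For such a gap, $j=F(y,i/(4n))$ lies in $J$. The spacing after $\chi_j$ is $1/(4n)$ and the next $a-1$ spacings vanish, so $Y_j=1/(4n)$. Different gaps give different $j$. Therefore, for every cloud and every $y$,
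$$
\sum_{j\in J}Y_j(y)^2\ge\frac1{16n}.\tag{7}
$$

**A product feature.** For $l\le r$, let $U_l=[(l-1)/r,(l-\frac12)/r]\times[0,1]^{d-2}$. The points at $(d+2,0)$ project above the whole cloud. Hence $\chi_j(y)$ is the average of $g_\mu(y,\cdot)$ over the $j$-th of a sequence of consecutive intervals of length $\lfloor m/m_0\rfloor/m\ge1/(2m_0)$.

It follows that $A_lq_\mu=(Y_j|_{U_l})_{j\in J}$ for linear maps $A_l$ that satisfy the hypothesis of Lemma 3 with $\kappa=Cn$. Put $X=\bigotimes_{l\le r}A_lq_\mu$, and let $X'$ be an independent copy. By (7),
$$
\sum_j\sigma_j=\mathbb E\|X\|^2\ge(32rn)^{-r}.
$$
We prove below that
$$
\sum_j\sigma_j^2=\mathbb E\langle X,X'\rangle^2\le\big(Cn^{-d-2+2(d+1)\eta}/r\big)^r.\tag{8}
$$
With $Q'=Q(c/n)^r$, Lemma 3 and the Cauchy–Schwarz inequality give
$$
\mathcal N(Q)\ge\sum_j\frac{Q'\sigma_j}{1+Q'\sigma_j}\ge\frac12\min\left\{Q'\sum_j\sigma_j,\ \frac{(\sum_j\sigma_j)^2}{\sum_j\sigma_j^2}\right\}.
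$$
The proposition then follows from (8) and $Q\ge n^{(d+2)r}$.

**Decorrelation of half-space counts.** Put $\delta=n^{-1+\eta}$. Consider $2r$ points $(y_i,s_i)$, two in each set $U_l\times[0,1]$. Call a point *separated* if its sup-norm distance from its partner exceeds $16d\delta$. We claim that, if $s_*$ points are separated, then for all integers $j_i$,
$$
\Big|\mathbb E\prod_{i=1}^{2r}b_{F(y_i,s_i)-j_i}\Big|\le C^rn^{-\eta(a-1)s_*/2}.\tag{9}
$$

Write $\ell_i(z)=s_i-y_i^\top z$, and let $\mathrm i=\sqrt{-1}$. The Fourier series of $(b_i)$ is $(1-e^{-\mathrm i\xi})^{a-1}$. By Fourier inversion and independence of the $n$ random points, the left side of (9) is at most
$$
\sup_{\xi\in\mathbb R^{2r}}\ |\mathbb E\Psi|^n\prod_iu_i^{a-1},\qquad
u_i=|1-e^{\mathrm i\xi_i}|,\quad
\Psi=\exp\Big(\mathrm i\sum_i\xi_i1\{x_1\le\ell_i(z)\}\Big),
$$
where $(x_1,z)$ is uniform on $[-d,2]\times U$.

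Call $z$ *good for $i$* if $|\ell_i(z)-\ell_{i'}(z)|>2\delta$ for all $i'\ne i$. If $\|(y,s)\|_\infty=\Delta>0$, then
$$
\big|\{z\in U:|s-y^\top z|\le2\delta\}\big|\le4d\delta/\Delta .
$$
To see this when $\|y\|_\infty\ge\Delta/d$, integrate along the largest coordinate of $y$. Otherwise $|s-y^\top z|\ge\Delta/d$ on $U$, so the set is empty or the bound exceeds one.

For a separated $i$, its partner therefore excludes a set of measure at most $1/4$. The strips $U_l$ and $U_{l'}$ are at distance at least $|l-l'|/(2r)$. So the remaining points exclude measure at most $32d\delta r(1+\log r)$, which is at most $1/4$ for $n\ge n_0$. Thus at least half of $U$ is good for $i$.

If $z$ is good for $i$, then on $\{x_1:|x_1-\ell_i(z)|<\delta\}\subset[-d,2]$ the function $\Psi$ takes two values at distance $u_i$, each on an interval of length $\delta$. For fixed $z$, these sets are disjoint for different such $i$. Consequently,
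$$
1-|\mathbb E\Psi|^2=\mathbb E|\Psi-\mathbb E\Psi|^2\ge c\delta\sum_{i\text{ separated}}u_i^2 .
$$
Hence $|\mathbb E\Psi|^n\le\prod_{i\text{ separated}}e^{-cn\delta u_i^2}$. Now (9) follows from $u_i\le2$ and $u^{a-1}e^{-cn\delta u^2}\le C(n\delta)^{-(a-1)/2}$.

**Proof of (8).** Let $F'$ be the count for the independent cloud. For $\omega=(y,s,s')$, put
$$
G(\omega)=\sum_{j\in J}b_{F(y,s)-j}\,b_{F'(y,s')-j}.
$$
By (6),
$$
\mathbb E\langle X,X'\rangle^2=\int\mathbb E\prod_{l\le r}G(\omega_l)G(\tilde\omega_l)\,d\omega\,d\tilde\omega,
$$
where $\omega_l$ and $\tilde\omega_l$ range over $U_l\times[0,1]^2$.

We have $|G|\le C$, and $G=0$ unless $|F(y,s)-F'(y,s')|<a$. The count $F'$ increases by at least $2a$ over any subinterval of $[0,1]$ of length $1/(2n)$. So, for every pair of clouds,
$$
\int_{U_l\times[0,1]^2}|G|\le\frac C{rn}.\tag{10}
$$

Call $l$ *far* if $\|\omega_l-\tilde\omega_l\|_\infty>16d\delta$. First consider the region where fewer than $\eta r$ indices are far. There are at most $2^r$ choices for the set of far indices. For each choice, integrate over $\tilde\omega$ and then use (10). This region contributes at most
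$$
\Big(\frac{C\delta^{(d+1)(1-\eta)}}{rn}\Big)^r\le\big(Cn^{-d-2+2(d+1)\eta}/r\big)^r .
$$

In the remaining region, expand the sums defining $G$. Each of the $|J|^{2r}$ terms is a product of two expectations of the form (9), one for each cloud. Every far index supplies a separated point to at least one of them. By the choice of $a$, this region contributes at most
$$
\big(Cn^{2-\eta^2(a-1)/2}\big)^r\le(Cn^{-d-3})^r .
$$
Since $r\le n$, this proves (8). ∎

### A.5 Proof of Proposition 2

**The quantile function near one segment.** For $y\in U$, segment $l$ projects onto $[b_l(y),b_l(y)+w]\subset[0,2d]$, where $b_l(y)=a_l+z_l^\top y$. Put $\tilde g(y,t)=g_\mu(y,t/T_0)$ for $0<t<T_0$. This is the inverse of the unnormalized projected distribution function. The length measure on $[0,2d]$ makes it 1-Lipschitz in $t$.

Partition $U$ into cubes $P$ of side $h$, with lowest corners $y_P$. Partition $[0,T_0)$ into intervals $I=[ih,(i+1)h)$. Define
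$$
\bar b_l(P)=a_l+n_l^\top y_P/k_l,\qquad J_l(P)=\#\{j:\bar b_j(P)<\bar b_l(P)\}.
$$
Let $I_l(P)$ be the interval containing $\bar b_l(P)+w(J_l(P)+1)$. Call $l$ *isolated at $P$* if $|\bar b_l(P)-\bar b_j(P)|>2w$ for all $j\ne l$. None of these objects depends on $n'$.

Since $k_l\ge r$, we have $0\le b_l(y)-\bar b_l(P)\le w/2$ for $y\in P$. If $l$ is isolated at $P$, then $J_l(P)$ segments project entirely below segment $l$ and the others project entirely above it. Hence
$$
\tilde g\big(y,\,b_l(y)+wJ_l(P)+\tau\big)=b_l(y)+H_l(\tau),\qquad0<\tau<2w .
$$
This range of $t$ contains $I_l(P)$. Both $\xi_la_l$ and $\xi_lw$ lie in $2\pi\mathbb Z$, so
$$
\partial_t\tilde g(y,t)=\tfrac12+\tfrac14\cos(\xi_lt-\xi_lz_l^\top y),\qquad y\in P,\ t\in I_l(P).\tag{11}
$$

Let $\pi_l$ be the fraction of cubes at which $l$ is isolated. Fix $k,n,n'$ and cubes $P_1,\dots,P_r$, and choose $a_1,\dots,a_r$ in order. Requiring every $l$ to be isolated at $P_l$ imposes two conditions on each difference $a_l-a_j$, and each condition excludes at most $16d+1$ values. So at least half of the $100dr$ values remain at every step. Averaging over the cubes gives
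$$
\mathbb E\prod_l\pi_l\ge2^{-r}.\tag{12}
$$

**A product feature.** For integers $k\ge1$, define $A_kq_\mu\in\mathbb L_2(U;\ell_2)$ by
$$
A_kq_\mu(y,I)=\sqrt{\tfrac2h}\int_I\tilde g\cos\tfrac{2\pi kt}h\,dt
=-\frac h{2\pi k}\sqrt{\tfrac2h}\int_I\partial_t\tilde g\,\sin\tfrac{2\pi kt}h\,dt .
$$
By Bessel's inequality, the first expression defines linear maps to which Lemma 3 applies with $\kappa=C$. The second expression gives $\sum_kk^2\|A_kq_\mu\|^2\le Ch^2$. Let $X$ be the feature of Lemma 3 for the family $\Xi$. By (1),
$$
\|X\|^2\le4^{-S}(Ch^2)^r/r!\le C^rW^{-2}.\tag{13}
$$

**Test vectors.** We now complexify the feature space. For $y\in P$, put
$$
\varphi_l(y)=2\pi\big(n_l^\top y/h+n_l'^\top y_P\big),\qquad
\psi_l(y,I)=e^{\mathrm i\varphi_l(y)}\,1\{I=I_l(P),\ l\text{ isolated at }P\}.
$$
Let $Z=\bigotimes_l\psi_l$, placed in the summand indexed by $(k_1,\dots,k_r)$. Then $\|Z\|\le1$.

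By (11), on the support of $\psi_l$,
$$
A_{k_l}q_\mu=-\frac{\sqrt2\,h^{3/2}}{16\pi k_l}\sin(\xi_lz_l^\top y).
$$
Moreover, $|\xi_lz_l^\top y-\varphi_l(y)|\le2\pi drh<1/4$, and $\int_Pe^{-\mathrm i\varphi_l}\sin\varphi_l\,dy=|P|/(2\mathrm i)$ for every cube. Thus $|\langle A_{k_l}q_\mu,\psi_l\rangle|\ge ch^{3/2}\pi_l/k_l$. Together with (1) and (12), this gives
$$
\mathbb E|\langle X,Z\rangle|\ge c^rW^{-1}.\tag{14}
$$

**A Bessel inequality.** We show that $\sum|\langle Z,f\rangle|^2\le\|f\|^2$ for every $f$, where the sum runs over all parameters. There are four cases.

1. Different tuples $k$ occupy different summands.
2. For equal $k$ and different $n$, some pair of factors is orthogonal on every cube $P$.
3. Suppose $(k,n)$ agree but the shift vectors $a$ and $\tilde a$ differ. After exchanging them if necessary, an index $l$ maximizing $a_l-\tilde a_l$ satisfies $a_l-\tilde a_l\ge h$. At every cube, each difference $\bar b_l-\bar b_j$ is at least as large under $a$ as under $\tilde a$, and hence so is $J_l$. The point $\bar b_l+w(J_l+1)$ therefore moves by at least $h$. The two $l$-th factors have disjoint supports.
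4. Fix $(k,n,a)$ and vary $n'$. Without the isolation indicators, the vectors are orthonormal, by discrete Fourier orthogonality over the corners $y_P$. The indicators apply one common orthogonal projection to this family.

The first three cases split the vectors into mutually orthogonal groups, and the fourth gives the inequality within each group. Therefore $\mathbb E|\langle Z,f\rangle|^2\le\|f\|^2/D$, where the number $D$ of parameters satisfies
$$
D\ge|\Xi|\,2^{S(d-1)}r^{dr}=\binom B{r-1}r^{-dr/2}W^d .
$$

**Conclusion.** Let $\Pi$ project onto the leading $j_0$ eigenvectors of $\mathbb E[X\otimes X]$. Then $\mathbb E\|\Pi Z\|^2\le j_0/D$. Split $\langle X,Z\rangle=\langle X-\Pi X,Z\rangle+\langle X,\Pi Z\rangle$. By (13) and (14),
$$
c^rW^{-1}\le\Big(\sum_{j>j_0}\sigma_j\Big)^{1/2}+C^rW^{-1}\sqrt{j_0/D}.
$$
Take $j_0=\lfloor c_1^rD\rfloor$ with $c_1$ small. Lemma 3 then gives $\sum_{j>j_0}\lambda_j\ge c^rW^{-2}$.

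If $Q\lambda_{j_0+1}\ge1$, then $\mathcal N(Q)\ge(j_0+1)/2$. Otherwise $\mathcal N(Q)\ge\frac Q2\sum_{j>j_0}\lambda_j$. Either case gives the stated bound. ∎

### A.6 Proof of Corollary 1

**Part (i).** For $p>p_m$, inequality (3) and monotonicity in $p$ give $\sup_{P_0}\sum_j\lambda_j^p<\infty$. For finite $m$, the example in (4) has $\sum_j\lambda_j^{p_m}=\infty$.

For $m=\infty$, Theorem 2 and the bound $\mathcal N(Q)\le Q^{p_\infty}\sum_j\lambda_j^{p_\infty}$ provide base measures $P_i$ with $\sum_j\lambda_j(P_i)^{p_\infty}\ge4^i$. The operator $\Sigma$ is linear in the base measure. Thus $P_0=\sum_{i\ge1}2^{-i}P_i$ satisfies $\lambda_j(P_0)\ge2^{-i}\lambda_j(P_i)$ for all $i$ and $j$, and its sum diverges. Divergence at $p_m$ implies divergence for all smaller $p$.

**Part (ii).** For any $k$ candidates, apply the uniform bound from part (i) to their uniform measure. The arithmetic–geometric mean inequality gives $\det(\mathbf L/k)^{p/k}\le C_{p,m}/k$. Hence $\det\mathbf L\le(C'_{p,m}k^{1-1/p})^k$ for every $p>p_m$.

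Conversely, (4) and Theorem 2 provide $Q\le Ck^{1/p_m}$ and $P_0$ with $\mathcal N(Q)\ge2k$. Since $\mathcal N(Q)\le k+Q\sum_{j>k}\lambda_j$, we get $\sum_{j>k}\lambda_j\ge ck^{1-1/p_m}$. For $k$ independent draws from $P_0$,
$$
\mathbb E\det\mathbf L=\sum_{j_1,\dots,j_k\text{ distinct}}\lambda_{j_1}\cdots\lambda_{j_k}\ge\Big(\sum_{j>k}\lambda_j\Big)^k\ge(ck^{1-1/p_m})^k .
$$
This proves the determinant asymptotics. The statement about $|\Phi|$ follows from the same two bounds, because $\Pr(|\Phi|=k)=\mathbb E\det\mathbf L/\{k!\det(I+T_L)\}$ and $1\le\det(I+T_L)\le e$. ∎
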